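# Almost Sure Convergence Analysis of Online EM for Gaussian Mixtures without Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online expectation-maximization (EM) is a standard method for fitting a Gaussian mixture to a data stream. However, its convergence theory requires the iterates to stay away from degenerate mixtures, a property that is either assumed or enforced by truncation or penalties. In this work, we analyze the unmodified algorithm with $k$ unknown weights, means and full covariance matrices. The data need only have a bounded density and finite moments, and the step sizes may decay like $t^{-a}$ for any $a\in(0,1]$. We prove that, almost surely (a.s.), the population log-likelihood converges and every limit point is a stationary mixture of at most $k$ nondegenerate Gaussians. For $a<1$, the average squared EM residual is a.s. $O(t^{-\min\{a,1-a\}+\epsilon})$ for every $\epsilon>0$. We also show that the classical stability hypothesis can fail with positive probability in a correctly specified model, so these results cannot be obtained by verifying it.

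## I. Introduction

Online EM fits a latent variable model by keeping running averages of its sufficient statistics and refitting the parameters after each observation [3], [13], [15]. It stores no past data and preserves the parameter constraints automatically. Its basic application is the Gaussian mixture with unknown weights, means and covariances.

This application is difficult to analyze. A weight may approach zero, a covariance may become singular, and a light component may move arbitrarily far away. The likelihood is not uniformly smooth near such mixtures [9], and one observation can change a light component completely, however small the step size is.

Existing results exclude this behaviour. Cappé and Moulines [3] prove convergence to the stationary set for square-summable step sizes, *assuming* that the statistics a.s. remain bounded and separated from the boundary of their domain. Truncation and restarting are the usual substitutes for this hypothesis [1], [5], and are applied to mixtures in [14]. Karimi et al. [8] obtain an $O(\log t/\sqrt t)$ rate in expectation for a penalized algorithm. Their Gaussian example has known variances and bounded data. Analyses of stochastic majorization-minimization require Lipschitz surrogates together with strong convexity or added regularization [10], [11]. Dasgupta, Mahajan and So [4] treat the related problem of unequal learning rates in online $k$-means and propose extending their analysis to online majorization-minimization. To our knowledge, convergence of unmodified online EM for general Gaussian mixtures has remained open.

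In this work, we prove this convergence from every nondegenerate initialization, for possibly unbounded and misspecified data. We first enlarge the state space by allowing empty components and show that the algorithm is stable in the larger space. We then construct an energy from moving averages of the loss and of a capped residual. This gives a.s. rates, including $t^{-1/2+\epsilon}$, without any penalty or lower bound on the covariances. Finally, we establish last-iterate convergence to the stationary set and show by example that empty components must be allowed in the limit.

## II. Preliminaries and Assumptions

Let $X_1,X_2,\ldots$ be independent with law $\mu$ and density $f$ on $\mathbb R^d$, and let $\mathcal F_t$ be their natural filtration. Write $\mu(\phi)=\int\phi f\,dx$, $y=(1,x)$ and $Y_t=(1,X_t)$. Matrix norms are operator norms unless marked otherwise.

Every positive definite matrix of order $d+1$ has a unique form
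$$S=\pi\begin{pmatrix}1&m^\top\\ m&\Sigma+mm^\top\end{pmatrix},\qquad \pi>0,\quad \Sigma\succ0.$$
Let $g_S$ be $\pi$ times the $\mathcal N(m,\Sigma)$ density. Then $\int yy^\top g_S\,dx=S$ and, for a constant $c_d$,
$$\log g_S=c_d+\tfrac{d+3}{2}\log\pi-\tfrac12\log\det S-\tfrac12U_S,\tag{1}$$
where $U_S(x)=\pi y^\top S^{-1}y=1+(x-m)^\top\Sigma^{-1}(x-m)$. Thus $\log g_S=\langle\eta_S,yy^\top\rangle$ for a symmetric matrix $\eta_S$. For the zero matrix, set $\pi=0$ and $g_S=0$.

The state space $\mathcal S$ consists of tuples $s=(S_1,\ldots,S_k)$ in which each $S_j$ is positive definite or zero and $\sum_j\pi_j=1$. Writing $g_j=g_{S_j}$ and $U_j=U_{S_j}$, define
$$p_s=\sum_jg_j,\qquad r_j=\frac{g_j}{p_s},\qquad M_j(s)=\mu(r_jyy^\top),\qquad h(s)=M(s)-s.$$
The $r_j$ are the responsibilities, and $M=(M_1,\ldots,M_k)$ is the population EM map.

**Problem statement:** The objective is the negative log-likelihood $F(s)=-\mu(\log p_s)$. Mixture likelihoods can have suboptimal local optima [7], so our target is the stationary set $\mathcal Z=\{s\in\mathcal S:h(s)=0\}$.

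**Definition 1 (Online EM).** Starting from $s_0\in\mathcal S$ with all components positive definite, set
$$S_{t,j}=(1-\gamma_t)S_{t-1,j}+\gamma_t\rho_{tj}Y_tY_t^\top,\qquad \rho_{tj}=r_{t-1,j}(X_t).\tag{2}$$
A time subscript denotes evaluation at that iterate, as in $p_t=p_{s_t}$ and $F_t=F(s_t)$.

**Definition 2 (Capped residual).** For each nonzero component, let $\delta_j=\|S_j^{-1/2}M_j(s)S_j^{-1/2}-I\|$. Define
$$\Psi(s)=\sum_{j:\,\pi_j>0}\pi_j\min\{\delta_j^2,\delta_j\}.$$

**Remark 1.** The quadratic-to-linear cap is the one used by Mukherjee and Liu [12] to measure stationarity of clipped stochastic gradient methods. Here it limits the influence of light components, whose relative residuals may be very large.

**Assumption 1 (Data).** The density $f$ is bounded and has finite moments of every order.

**Assumption 2 (Step sizes).** The step sizes are deterministic, $0<\gamma_t<1$, and $\gamma_t=\Theta(t^{-a})$ for some $a\in(0,1]$.

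Both assumptions hold throughout. Assumption 1 includes every nondegenerate Gaussian mixture. Unless stated otherwise, $C$ denotes a finite constant that may depend on the sample path but not on $t$. The weights in the unrolled form of (2) are
$$w_{t,i}=\gamma_i\prod_{l=i+1}^t(1-\gamma_l),\qquad w_{t,0}=\prod_{l=1}^t(1-\gamma_l).$$

## III. Background and Lemmas on Stability

For $\operatorname{kl}(u,v)=u\log(u/v)-u+v$, we use the elementary inequalities
$$(\sqrt u-\sqrt v)^2\le\operatorname{kl}(u,v),\qquad uz\le\operatorname{kl}(u,v)+ve^z,\tag{3}$$
$$|u-v|\le2\sqrt u\,|\sqrt u-\sqrt v|+(\sqrt u-\sqrt v)^2.\tag{4}$$
We also need a uniform version of Freedman's inequality [6].

**Lemma 1.** *Let $0<\epsilon<a<1$, $\lambda=t^\epsilon\gamma_t$ and $I_t=\{i:t/2<i\le t\}$. Fix $A$ and $n$. For each $t$, let $\Theta_t\subset\mathbb R^n$ be deterministic with diameter at most $t^A$. For $i\in I_t$, let $\phi_i(x;\vartheta)\in[-1,1]$ be an $\mathcal F_{i-1}$-measurable function, possibly depending on $t$, that is $t^A$-Lipschitz in $\vartheta$. Put*
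$$\hat P=\sum_{I_t}w_{t,i}\phi_i(X_i),\qquad P=\sum_{I_t}w_{t,i}\mu(\phi_i),\qquad V=\sum_{I_t}w_{t,i}\mu(\phi_i^2).$$
*Almost surely, for all large $t$ and all $\vartheta\in\Theta_t$,*
$$|\hat P-P|\le\sqrt{\lambda V}+\lambda.\tag{5}$$
*If the $\phi_i$ are nonnegative, then also*
$$V\le P\le2\hat P+3\lambda,\qquad \hat P\le\tfrac32(P+\lambda).\tag{6}$$

*Proof.* Let $\bar w=\max_{I_t}w_{t,i}=O(\gamma_t)$ and $0<\kappa\le1$. For $|Z|\le1$, we have $\mathbb Ee^Z\le\exp(\mathbb EZ+\mathbb EZ^2)$. Applying this conditionally to $Z=\pm\kappa w_{t,i}\phi_i(X_i)/\bar w$ and using Markov's inequality gives
$$\Pr\Big(|\hat P-P|>\kappa V+\frac{\lambda}{16\kappa}\Big)\le2e^{-\lambda/(16\bar w)}\le2e^{-ct^\epsilon}.$$
Take a union bound over $\kappa\in\{1,1/2,\ldots,1/t\}$ and a $t^{-A-3}$-net of $\Theta_t$ of polynomial size. By Borel–Cantelli and optimization over $\kappa$, eventually $|\hat P-P|\le\frac34\sqrt{\lambda V}+\lambda/8$ on the net. Leaving the net changes $\hat P-P$ and $V$ by at most $2t^{-3}$, which proves (5). Inequality (6) follows from $\sqrt{\lambda P}\le(P+\lambda)/2$. ∎

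We next show that the enlarged state space contains all limits of the algorithm.

**Proposition 1 (Continuity).** *The maps $M$ and $F$ are continuous on $\mathcal S$. The range of $M$ lies in a compact convex set $K\subset\mathcal S$.*

*Proof.* Suppose $s^{(n)}\to s$ in $\mathcal S$. Then $g_j^{(n)}\to g_j$ in $L^1(dx)$. For $S_j\succ0$ this is Scheffé's lemma, and for $S_j=0$ it holds because the mass tends to zero. Hence $r_j^{(n)}\to r_j$ and $\log p^{(n)}\to\log p_s$ in $\mu$-probability. Dominated convergence gives continuity of $M$.

Some component of $s$ is positive definite, so $-\log p^{(n)}\le C(1+|x|^2)$ for large $n$. Also $\mu(p^{(n)})\le\|f\|_\infty$. The logarithms are therefore uniformly integrable, and $F$ is continuous.

Let $K=\{(\mu(q_jyy^\top))_j:q_j\ge0,\ \sum_jq_j=1\}$, where the $q_j$ are measurable functions. This set is convex, and it is compact by weak-* compactness in $L^\infty(\mu)$. Since hyperplanes are $\mu$-null, each $\mu(q_jyy^\top)$ is positive definite or zero. ∎

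**Proposition 2 (Stability).** *Let $z_0=M(s_0)$ and $z_t=(1-\gamma_t)z_{t-1}+\gamma_tM(s_{t-1})\in K$. Almost surely, $s_t-z_t\to0$, the set $K'=K\cup\{s_t:t\ge0\}$ is a compact subset of $\mathcal S$, and for all $t$,*
$$g_{t,j}(x)\ge e^{-C(1+|x|^2)}\quad\text{whenever }\pi_{t,j}\ge1/k,\tag{7}$$
$$\|h(s_t)\|^2\le C\Psi_t.\tag{8}$$

*Proof.* We have $s_t-z_t=w_{t,0}(s_0-z_0)+\sum_{i\ge1}w_{t,i}\xi_i$, where the $\xi_i$ are martingale differences with uniformly bounded moments of each order. Treating $i<\sqrt t$ and $i\ge\sqrt t$ separately shows that $\max_iw_{t,i}=O(t^{-c})$ for some $c>0$. The Burkholder and Minkowski inequalities give
$$\mathbb E\Big\|\sum_iw_{t,i}\xi_i\Big\|^{2q}\le C_q\Big(\sum_iw_{t,i}^2\Big)^q=O(t^{-cq}).$$
Taking $q$ large and applying Borel–Cantelli proves $s_t-z_t\to0$, so $K'$ is compact. Components of weight at least $1/k$ thus lie in a compact set of positive definite matrices, which gives (7).

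The same moment argument shows that $\sum_iw_{t,i}|Y_i|^4$ is a.s. bounded. By Cauchy–Schwarz, $\|S_{t,j}\|^2\le C\pi_{t,j}$ and $\|M_j(s_t)\|^2\le C\mu(r_{t,j})\le C\pi_{t,j}(1+\delta_j)$. For $\delta_j>1$, these bounds give $\|M_j-S_j\|^2\le C\pi_j\delta_j$. For $\delta_j\le1$, use $\|M_j-S_j\|\le\delta_j\|S_j\|$. This proves (8). ∎

In particular, $F_t$ is a.s. bounded. The next two estimates hold however degenerate an individual component is.

**Lemma 2 (Tails).** *Suppose $p_s\ge e^{-C_0(1+|x|^2)}$. For every $q$ there is $C_q$, depending only on $q$, $C_0$ and $f$, such that every nonzero component satisfies*
$$\mu(r_jU_j\mathbf 1\{U_j>L\})\le C_qL^{-q},\qquad L\ge1.$$

*Proof.* Where $8C_0|x|^2\le U_j$, we have $r_jf\le\|f\|_\infty e^{C_0}e^{U_j/8}g_j$. Under $g_j/\pi_j$, the variable $U_j-1$ is $\chi^2_d$, so this region contributes an amount exponentially small in $L$. Elsewhere, the integrand is at most $8C_0|x|^2\mathbf 1\{8C_0|x|^2>L\}$, and Assumption 1 applies. ∎

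**Lemma 3 (Comparison).** *Let $s,s'$ have positive definite components, and let $L\ge1$. Suppose $\mu(r_jU_j\mathbf 1\{U_j>L\})\le\zeta$ for all components of both states. Put*
$$H(s,s')=\sum_j\mu\Big(\big(\sqrt{r_j}-\sqrt{r_j'}\big)^2\Big),\qquad \Xi=\Psi(s)+\Psi(s')+H(s,s')+\zeta.$$
*Then $\mu\big(1\wedge\log^2(p_{s'}/p_s)\big)\le CL^4\Xi$, where $C$ depends only on $d$ and $k$.*

*Proof.* Since $\sum_jr_j=1$, it suffices to bound the integral with an extra factor $r_j$. Fix $j$ and drop its subscript. Definition 2 gives
$$|\mu(r)-\pi|\le\pi\delta\le\sqrt{\pi\Xi}+\Xi,\tag{9}$$
and likewise for $s'$. Let $\kappa=\sqrt{\Xi/\pi}$, and let $c_0$ be a small absolute constant. If $L\kappa\ge c_0$, then $\mu(r)\le CL^2\Xi$, which suffices.

Suppose $L\kappa<c_0$. Then $\delta\le2\kappa$, and (4) gives $\mu|r-r'|\le4\pi\kappa$. Thus $\pi/2\le\mu(r')\le2\pi'+2\Xi$. It follows that $\pi'\ge\pi/5$ and, by (9), that $\delta'\le3\kappa$. Since $yy^\top\preceq US/\pi$,
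$$M-M'\preceq\frac{\mu((r-r')_+U)}{\pi}S\preceq\frac{4L\pi\kappa+\zeta}{\pi}S\preceq5L\kappa S.$$
Similarly, $M'-M\preceq25L\kappa S'$. Together with the bounds on $\delta$ and $\delta'$, this yields
$$e^{-\beta}S\preceq S'\preceq e^\beta S,\qquad \beta=CL\kappa\le1.$$
By (1) and $U\ge1$, we obtain $|\log(g'/g)|\le CL\kappa U$. Splitting at $U=L$ gives
$$\mu\big(r\,(1\wedge\log^2(g'/g))\big)\le CL^4\kappa^2\pi+\zeta\le CL^4\Xi.$$
Finally, $\log(p_{s'}/p_s)=\log(g'/g)-\log(r'/r)$, and $r(1\wedge\log^2(r'/r))\le16(\sqrt r-\sqrt{r'})^2$. ∎

## IV. Almost Sure Convergence Rate Analysis

Light components can make $F_t$ jump, so we study its moving average. As in the free-energy and surrogate arguments of [11], [13], we compare past responsibilities with current ones. Lemma 3 lets us absorb the sampling error into the resulting decrease.

**Theorem 1 (Convergence rate).** *Let $a\in(0,1)$. For every $\epsilon>0$, almost surely,*
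$$\frac1t\sum_{i=1}^t\Psi_i=O\big(t^{-\min\{a,1-a\}+\epsilon}\big).\tag{10}$$
*The same bound holds for the average and the minimum of $\|h(s_i)\|^2$ over $i\le t$. If $a>1/2$, then also $\sum_tt^{-\epsilon}\gamma_t\Psi_t<\infty$ a.s.*

*Proof.* Fix $0<\epsilon<\min\{a,1/d\}$, and put
$$L=t^\epsilon,\quad \lambda=L\gamma_t,\quad t_0=\lfloor t/2\rfloor,\quad w_i=w_{t,i},\quad B=\{|x|^2\le\sqrt L\}.$$
In Steps 1–4, sums over $i$ run over $I_t$. Both $\omega=1-\sum_iw_i$ and $\mu(B^c)$ decay faster than every power of $t$, and
$$S_{t,j}=\omega S_{t_0,j}+\sum_iw_i\rho_{ij}Y_iY_i^\top.\tag{11}$$

All statements below hold a.s. for all large $t$. By Borel–Cantelli and $\mu(p_{i-1})\le\|f\|_\infty$, we have $X_i\in B$ and $p_{i-1}(X_i)\le t^2$ for $i\in I_t$. By (7) and Lemma 2, all iterates satisfy the hypothesis of Lemma 3 with $\zeta=1/t\le\lambda$.

*Step 1: Removing light components.* Let $J=\{j:\pi_{t,j}\ge8\lambda\}$. For a unit vector $v\in\mathbb R^{d+1}$, apply Lemma 1 to $\phi=(1-t^2|v^\top y|)_+\mathbf 1_B$. Its support is either empty or contained in a slab of width $O(L^{1/4}t^{-2})$. Hence $\mu(\phi)\le CL^{d/4}t^{-2}\le\lambda$.

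By (6), observations with $|v^\top Y_i|\le t^{-2}/2$ have total weight at most $6\lambda$. For $j\in J$, (11) gives
$$v^\top S_{t,j}v\ge(\pi_{t,j}-\omega-6\lambda)t^{-4}/4\ge t^{-5}.$$
Therefore
$$t^{-5}I\preceq S_{t,j}\preceq tI,\qquad \log g_{t,j}\le C\log t-\tfrac12U_{t,j}.\tag{12}$$

Define $\tilde p=\sum_{j\in J}g_{t,j}$. Set $\tilde r_j=g_{t,j}/\tilde p$ for $j\in J$, and $\tilde r_j=0$ otherwise. The heaviest component belongs to $J$, so $e^{-C(1+|x|^2)}\le\tilde p\le t^C$. Put
$$\Gamma=\sum_iw_i\sum_{j\in J}\operatorname{kl}(\rho_{ij},\tilde r_j(X_i)),\qquad b=\mu\Big(\log\frac{p_t}{\tilde p}\Big),\qquad D=\Gamma+b+\lambda.$$
Then $0\le b\le C$. Since $\log(p_t/\tilde p)\ge1-\tilde p/p_t$,
$$\mu|\tilde r_j-r_{t,j}|\le b\quad\text{for every }j.\tag{13}$$

For fixed $J$, we apply Lemma 1 with parameters $(S_j)_{j\in J}$ satisfying $t^{-5}I\preceq S_j\preceq tI$, together with a unit vector when needed. On this set and for $x\in B$, the functions $\sqrt{\pi_j}S_j^{-1/2}y$, $\log\tilde p$ and $\sqrt{\tilde r_j}$ have Lipschitz constants polynomial in $t$. There are finitely many choices of $J$, so the lemma permits substituting the random parameters at time $t$.

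*Step 2: An empirical descent inequality.* Let $G(S)=\langle\eta_S,S\rangle-\pi$. Since $\int\operatorname{kl}(g_S,g_{S'})\,dx\ge0$,
$$G(S)\ge\langle\eta_{S'},S\rangle-\pi'.\tag{14}$$
Taking $S'=S_{i-1,j}$ and using (2) gives
$$G(S_{i,j})\ge(1-\gamma_i)G(S_{i-1,j})+\gamma_i\big(\rho_{ij}\log g_{i-1,j}(X_i)-\pi_{i-1,j}\big).$$
Iterate this inequality and expand $G(S_{t,j})$ using (11). This is the standard argument that follow-the-leader has nonnegative regret, and it yields
$$\sum_iw_i\rho_{ij}\log\frac{g_{t,j}(X_i)}{g_{i-1,j}(X_i)}\ge\pi_{t,j}-\sum_iw_i\pi_{i-1,j}+\omega\big(G(S_{t_0,j})-\langle\eta_{S_{t,j}},S_{t_0,j}\rangle\big).$$
For $j\in J$, the last term is at least $-C\omega\log t$, by (12) and by (14) with $S'=I$. Since $\sum_{j\in J}\pi_{t,j}\ge1-8k\lambda$, the right-hand sides sum over $J$ to at least $-C\lambda$.

Let $\Delta_i=\log(\tilde p/p_{i-1})$. The logarithm on the left equals $\Delta_i(X_i)-\log(\rho_{ij}/\tilde r_j(X_i))$. Moreover, $|\Delta_i(X_i)|\le L$ and $\sum_iw_i\sum_{j\notin J}\rho_{ij}\le8k\lambda$. Summing over $J$ therefore gives
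$$\sum_iw_i\Delta_i(X_i)\ge\Gamma-CL\lambda.\tag{15}$$

*Step 3: Bounding the residual.* Fix $j\in J$, and drop the subscripts $t,j$. For a unit vector $v$, let $Q=\pi(v^\top S^{-1/2}y)^2\le U$ and $\chi=Q\wedge L$. Then
$$\pi\delta=\sup_v|\mu(rQ)-\pi|,\qquad \pi=\sum_iw_i\rho_iQ(X_i)+O(\omega t^5).$$
We pass from the empirical sum to $\mu(rQ)$ in four stages.

First, if $U(X_i)>L$, then (12) and $X_i\in B$ give $\tilde r(X_i)\le e^{-U(X_i)/4}$. Applying (3) with $z=U(X_i)/8$ yields
$$\sum_iw_i\rho_i(Q-\chi)(X_i)\le8\Gamma+8e^{-L/8}.$$
Second, (3), (4) and Cauchy–Schwarz give
$$\sum_iw_i|\rho_i-\tilde r(X_i)|\le2\sqrt{\pi\Gamma}+\Gamma.$$
Replacing $\rho_i$ by $\tilde r(X_i)$ in the sum with $\chi$ thus costs at most $L$ times this amount.

Third, apply Lemma 1 to $\phi=\tilde r\chi\mathbf 1_B/L$. Here $\hat P\le2\pi+2\Gamma$, so $V\le C(\pi+D)$ by (6). Hence
$$\Big|\sum_iw_i(\tilde r\chi)(X_i)-\mu(\tilde r\chi)\Big|\le CL(\sqrt{\pi D}+D).$$
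Fourth, (13) and Lemma 2 give $|\mu(\tilde r\chi)-\mu(rQ)|\le Lb+1/t$.

Altogether, $\pi\delta\le CL(\sqrt{\pi D}+D)$. If $\pi\ge D$, this implies $\pi\delta^2\le CL^2D$. Otherwise, it implies $\pi\delta\le CLD$. For a component outside $J$, we have directly $\pi\delta\le\pi+\mu(rU)\le8\lambda+Lb+1/t$. Therefore
$$\Psi_t\le CL^2D.\tag{16}$$

*Step 4: Population descent.* Define moving averages by $\bar F_0=F_0$, $\bar\Psi_0=0$ and
$$\bar F_t=(1-\gamma_t)\bar F_{t-1}+\gamma_tF_{t-1},\qquad \bar\Psi_t=(1-\gamma_t)\bar\Psi_{t-1}+\gamma_t\Psi_{t-1}.$$
Apply (6) to $\phi_i=(\sqrt{r_{i-1,j}}-\sqrt{\tilde r_j})^2\mathbf 1_B$. Its empirical sum is at most $\Gamma$ for $j\in J$, and at most $8\lambda$ otherwise. With (13), this gives
$$\sum_iw_iH(s_{i-1},s_t)\le CD.\tag{17}$$

Let $\hat\Delta_i$ equal $\Delta_i$ clipped to $[-L,L]$ on $B$, and zero outside $B$. The two functions agree on $B\cap\{p_{i-1}\le t^4\}$. This set contains $X_i$, and its complement has $\mu$-measure $O(t^{-4})$. Since $\mu(\Delta_i^2)\le C\log^2t$, Cauchy–Schwarz gives $\mu|\Delta_i-\hat\Delta_i|\le1/t$.

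For $\phi_i=\hat\Delta_i/L$, we have
$$\phi_i^2\le2\big(1\wedge\log^2(p_t/p_{i-1})\big)+2\log(p_t/\tilde p).$$
Lemma 3, (16) and (17) thus give $V\le CL^6(\bar\Psi_t+D)$. Also,
$$\sum_iw_i\mu(\Delta_i)=\sum_iw_i(F_{i-1}-F_t-b)=\bar F_t-F_t-b+O(\omega).$$
Combining (5) with (15), then using Young's inequality and (16), we obtain
$$\begin{aligned}\bar F_t-F_t&\ge D-CL\lambda-CL^4\sqrt{\lambda(\bar\Psi_t+D)}\\&\ge\tfrac12D-L^{-4}\bar\Psi_t-CL^{12}\lambda\\&\ge2L^{-4}\Psi_t-L^{-4}\bar\Psi_t-CL^{13}\gamma_t.\end{aligned}\tag{18}$$

*Step 5: The energy.* The sequence $\mathcal E_t=\bar F_t+t^{-4\epsilon}\bar\Psi_t$ is bounded below. By (18),
$$\begin{aligned}\mathcal E_{t+1}-\mathcal E_t&\le-\gamma_{t+1}(\bar F_t-F_t)+\gamma_{t+1}L^{-4}(\Psi_t-\bar\Psi_t)\\&\le-\gamma_{t+1}t^{-4\epsilon}\Psi_t+Ct^{13\epsilon-2a}.\end{aligned}$$
Summation gives
$$\sum_{i=1}^ti^{-a-4\epsilon}\Psi_i\le C+C\sum_{i=1}^ti^{13\epsilon-2a}.$$
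If $a>1/2$ and $\epsilon$ is small, the right-hand side is bounded. In general it is $O(t^{14\epsilon+\max\{0,1-2a\}})$, which proves (10) with $18\epsilon$ in place of $\epsilon$. Since $\epsilon$ can be arbitrarily small, both claims about $\Psi$ follow. The claim about $h$ follows from (8). ∎

## V. Last-Iterate Convergence Analysis

Theorem 1 leaves open the possibility of rare excursions away from $\mathcal Z$. We exclude them by the ordinary differential equation method with Sard's theorem [2]. Since $h$ is only known to be continuous at empty components, we give an argument that does not require uniqueness of solutions.

### A. Convergence to Stationary Mixtures

**Theorem 2 (Last-iterate convergence).** *Let $a\in(0,1]$. Almost surely, $F_t$ converges to a finite limit, and*
$$\operatorname{dist}(s_t,\mathcal Z)\to0,\qquad h(s_t)\to0,\qquad \Psi_t\to0.$$
*Every limit point is a critical point of $F$ among nondegenerate Gaussian mixtures with $k'$ components, for some $k'\le k$.*

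*Proof.* Call the states with a given set of nonzero components a face. Each face is a smooth manifold to which $h$ is tangent. The function $F$ is $C^\infty$ on it, because derivatives of $\log p_s$ of order $q\ge1$ in the $\eta_{S_j}$ are bounded by $C_q|y|^{2q}$.

The map $S\mapsto\eta_S$ inverts the gradient of $\eta\mapsto\int e^{\langle\eta,yy^\top\rangle}dx$, whose Hessian is positive definite. Its derivative $\mathcal I_S$ is therefore positive definite. Differentiating $F$ and $\int p_s\,dx=1$ in a tangent direction $v$ gives
$$dF(s)[v]=-\sum_{j:\,\pi_j>0}\langle h_j(s),\mathcal I_{S_j}v_j\rangle.\tag{19}$$
Thus $\mathcal Z$ is exactly the set of critical points of $F$ on the faces, and $dF[h]<0$ outside $\mathcal Z$. By Proposition 1, $\mathcal Z\subset K$ is compact. Sard's theorem, applied to each of the finitely many faces, shows that $F(\mathcal Z)$ is a compact null set.

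Interpolate the sequence $z_t$ of Proposition 2 linearly at the times $\sum_{i\le t}\gamma_i$. The resulting path $z(\tau)\in K$ is Lipschitz. Uniform continuity of $M$ on $K'$ gives $\dot z(\tau)-h(z(\tau))\to0$.

We claim that if $\tau_n\to\infty$, $z(\tau_n)\to s$, and for some $T>0$,
$$\liminf_nF(z(\tau_n+\tau))\ge F(s)\quad\text{for all }\tau\in[0,T],\tag{20}$$
then $s\in\mathcal Z$. By Arzelà–Ascoli, a subsequence of the shifted paths converges to a solution of $\dot u=h(u)$ in $K$ with $u(0)=s$. Since $M_j\succeq0$, each $e^\tau u_j(\tau)$ is nondecreasing in the semidefinite order. The set of nonzero components can therefore only grow, so $u$ stays in one face on some interval $(0,T')$. If $h(s)\ne0$, then (19) and continuity give $F(u(\tau))<F(s)$ for small $\tau>0$. This contradicts (20) and proves the claim.

Suppose $F(z(\tau))$ does not converge. Choose an interval $[\alpha,\beta]$ with $\alpha<\beta$, disjoint from $F(\mathcal Z)$ and strictly between the lower and upper limits. There are infinitely many upcrossings that start at level $\alpha$ and stay at or above it until reaching $\beta$. By uniform continuity, their durations are bounded below. A limit of their starting points satisfies (20), which gives the contradiction $\alpha\in F(\mathcal Z)$.

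Hence $F(z(\tau))$ converges. Every limit point now satisfies (20) and belongs to $\mathcal Z$. Proposition 2 transfers these conclusions to $s_t$.

Finally, let $s_t\to s\in\mathcal Z$ along a subsequence. If $S_j\succ0$, then $\delta_j\to0$. If $S_j=0$, Lemma 2 gives $\pi_j\delta_j\le\pi_j+L\mu(r_j)+C/L$ for every $L\ge1$, so $\pi_j\delta_j\to0$. Thus $\Psi_t\to0$. ∎

Xu, Fazel and Du [16] use Stein's identity to prove global convergence of population gradient EM for Gaussian data, with fixed weights and identity covariances. Theorem 2 gives consistency for streaming data with all parameters learned.

**Corollary 1.** *If $f$ is Gaussian, then $\mathrm{KL}(f\,\|\,p_t)\to0$ a.s., for every $k$ and every initialization.*

*Proof.* It suffices to show that $p_s=f$ for $s\in\mathcal Z$. After an affine change of variables, $f$ is standard normal. Stationarity gives $\mu(r_jP)=\int g_jP\,dx$ for every polynomial $P$ of degree at most two.

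The function $\operatorname{div}(\nabla g_j+xg_j)$ is such a polynomial times $g_j$, and it integrates to zero. Summing over $j$ and writing $\psi=\nabla\log p_s$, we get
$$0=\mu\big(\operatorname{div}\psi+|\psi|^2+x^\top\psi+d\big)=\mu\big(|\psi+x|^2\big).$$
The second equality is Gaussian integration by parts, which applies because $\psi$ and its derivatives grow polynomially. Hence $p_s=f$. ∎

### B. Failure of the Classical Stability Hypothesis

**Theorem 3 (Vanishing components).** *Let $d=1$, $k\ge2$, $a\in(1/2,1]$, and*
$$f=0.495\,\mathcal N(-1,0.01)+0.01\,\mathcal N(0,0.01)+0.495\,\mathcal N(1,0.01).$$
*There is a nonempty open set of initial states from which, with positive probability, $\pi_{t,j}\to0$ for every $j\ge2$.*

For $k=3$, the model is correctly specified and the hypothesis of [3] fails.

*Proof.* All constants in this proof are deterministic. We have $\mu(yy^\top)=I$. The ratio $R=f/g_I$ is even and has bounded derivatives of every order, with $R(0)<0.11$ and $R''(0)<-9$. Put $R_1=f/g_1$. As $S_1\to I$, this function and its derivatives converge uniformly to those of $R$. For $S_1$ near $I$, the functions $(1+x^2)R_1$ and $f/g_1^2$ have uniformly bounded suprema and integrals.

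Let $\pi_*=1-\pi_1$. For $j\ge2$, let $n_j=g_j/\pi_j$ have mean $m_j$ and variance $\sigma_j^2$, and put $W_j=m_j^2+\sigma_j^2$. Gaussian integration by parts gives
$$\int n_jR_1(x^2-W_j)\,dx=\sigma_j^2\int n_j(2m_jR_1'+\sigma_j^2R_1'')\,dx.\tag{21}$$
When $R_1=R$, the last integral equals $R''(0)(2m_j^2+\sigma_j^2)+O(W_j^{3/2})$. We can thus choose $\theta>0$, and then $\xi>0$, with the following properties in the region $\|S_1-I\|_F\le\xi$, $\max_{j\ge2}W_j\le\theta$. First, $\int n_jR_1\,dx\le1/2$. Second, (21) is nonpositive whenever $W_j\ge\theta/2$.

Consider one step of size $\gamma$ from this region, and mark updated values by $+$. The first property gives
$$\mathbb E\pi_*^+\le(1-\gamma/2)\pi_*.\tag{22}$$
With $\tilde\gamma=\gamma/(1-\gamma)$, we also have
$$W_j^+-W_j=\kappa_j(X)(X^2-W_j),\qquad \kappa_j=\frac{\tilde\gamma n_j}{p_s+\tilde\gamma n_j},$$
$$0\le\frac{\tilde\gamma n_j}{g_1}-\kappa_j\le\frac{\tilde\gamma n_j}{g_1^2}\Big(\sum_{l\ge2}\pi_ln_l+\tilde\gamma n_j\Big).$$
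Substituting $x=m_j+\sigma_jz$ shows that $\sup_xn_j(x)|x^2-W_j|\le C$, however small $\sigma_j$ is. Consequently, $\mathbb E(W_j^+-W_j)^2\le C\gamma^2$. When $W_j\ge\theta/2$, the sign of (21) also gives $\mathbb E(W_j^+-W_j)\le C\gamma(\gamma+\pi_*)$. Moreover, $\|M_1-I\|\le C\pi_*$, so
$$\mathbb E\|S_1^+-I\|_F^2\le\|S_1-I\|_F^2+C\gamma(\gamma+\pi_*).$$

For sufficiently large $C_1$, the energy
$$N=\|S_1-I\|_F^2+\sum_{j\ge2}(W_j-\theta/2)_+^2+C_1\pi_*$$
therefore satisfies $\mathbb EN^+\le N+C\gamma^2$ whenever $N<\beta:=\min\{\xi^2,\theta^2/4\}$. Choose $T$ with $C\sum_{t>T}\gamma_t^2<\beta/4$. If $N_T<\beta/4$, the maximal inequality for nonnegative supermartingales shows that $N_t<\beta$ for all $t\ge T$ with conditional probability at least $1/2$.

By (22), the process $\pi_{t,*}/\prod_{T<i\le t}(1-\gamma_i/2)$, stopped when $N_t\ge\beta$, is a nonnegative supermartingale. It is a.s. bounded, so $\pi_{t,*}\to0$ on the event that it never stops.

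It remains to reach $N_T<\beta/4$. Set $\nu_0=0$ and $\nu_i=(1-\gamma_i)\nu_{i-1}+\gamma_ix_i$, choosing $x_i\in\{-1,1\}$ with $x_i\nu_{i-1}\le0$. Then
$$|\nu_i|\le\max\{(1-\gamma_i)|\nu_{i-1}|,\gamma_i\}<1,$$
so $\nu_i\to0$. Increase $T$ until $2\nu_T^2<\beta/8$. Start from $S_1=(1-(k-1)\varepsilon)I$ and $S_j=\varepsilon\operatorname{diag}(1,\varepsilon)$ for $j\ge2$, and supply the observations $x_1,\ldots,x_T$. Since $W_j\to0$ implies $n_j(\pm1)\to0$, induction on $i\le T$ shows that, as $\varepsilon\to0$,
$$W_{i,j}\to0,\qquad \pi_{i,*}\to0,\qquad S_{i,1}\to\begin{pmatrix}1&\nu_i\\ \nu_i&1\end{pmatrix}.$$
Thus $N_T<\beta/4$ for small $\varepsilon$. By continuity, this remains true for nearby initial states and observations. Since $f>0$, such observations occur with positive probability. ∎

## VI. Conclusion

We proved that online EM for Gaussian mixtures converges a.s. to the stationary set without truncation, penalties or a stability hypothesis. The analysis allows components to vanish, which Theorem 3 shows to be necessary. It also gives an a.s. rate of $t^{-1/2+\epsilon}$ for the average squared residual when $a=1/2$. The constants in this rate are random, and we do not prove convergence to a single stationary mixture. Establishing such convergence and removing the factor $t^\epsilon$ are natural next questions.
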